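\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\Out}{\mathop{\bigcirc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}(n)}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\title{Functional Tensor SVD by Deflation Suffers the Curse of Dimensionality under High Mixed Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singular components of a functional tensor are often computed by deflation, which repeatedly subtracts a rank-one approximation. We study noiseless deflation, with exact best rank-one steps, for tensors with $d$ functional modes and mixed smoothness $s$. On this class the best rank-$m$ error is of order $m^{-sd/(d-1)}$, and a fixed linear method attains $m^{-s}$ up to logarithms. We prove that the worst-case exponent of deflation is only $(2+O(d^{-1/4}))s/d$ when $d\ge 9$ and $s$ is sufficiently large in terms of $d$. For large $s$, deflation is slower than the linear method at every order $d\ge9$, and it misses the optimal rate already at order three. The proof constructs smooth tensors on which deflation carries out fast matrix multiplication algorithms and so builds residuals that are increasingly hard to remove.
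\end{abstract}

\section{Introduction}

Many multiway data sets are indexed by continuous variables. For tensors with one such mode, \citet{HSZ} introduced the functional tensor singular value decomposition (FTSVD). Their singular functions lie in a reproducing kernel Hilbert space (RKHS), and their algorithm is sequential: it fits one component, subtracts it, and continues with the residual. Their theory is local and assumes nearly orthogonal components. They leave open the analysis of the sequential initialization, and they propose extending FTSVD to several functional modes. Two settings call for this extension.
\begin{itemize}
\item \emph{Spatio-temporal measurements.} A signal varies smoothly with time, position and wavelength, and one wants to summarize it by a few products of univariate curves.
\item \emph{Parametric simulations.} The output of a physical model depends on many continuous inputs. The proper generalized decomposition \citep{Ammar} builds a separated approximation one term at a time, with the aim of avoiding the curse of dimensionality.
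\end{itemize}
If the singular functions of all $d$ modes lie in an RKHS of smoothness $s$, the natural space for the tensor is the product RKHS, which is the space of mixed smoothness $s$. Low-rank approximation works well there. The best error with $m$ components is of order $m^{-sd/(d-1)}$ \citep{Temlyakov,Malykhin}, so its exponent exceeds $s$ at every order. For $d=2$, deflation finds the best approximation. We ask how much of this rate it retains for $d\ge3$.

\subsection{Contributions}

We consider the most favorable setting, in which there is no noise and each rank-one problem is solved globally. Let $\gamma_d(s)$ be the worst-case exponent of convergence of deflation.

First, we determine this exponent up to a factor that tends to one with the order. For $d\ge9$ and $s\ge s_0(d)$,
\[
\frac{2s}{d-1}\le\gamma_d(s)\le\bigl(2+Cd^{-1/4}\bigr)\frac sd .
\]
The left inequality is elementary. The right one is the main result: deflation loses a factor of about $d/2$ in the exponent.

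Second, we show that the loss starts at moderate orders. For large $s$, deflation is slower than truncation in a fixed basis whenever $d\ge9$. At order three its exponent is at most $1.46s$, while the optimal one is $1.5s$.

Third, we give a method for controlling every step of a long deflation run. It realizes a prescribed tensor, to any inverse polynomial accuracy, as a residual of a simpler tensor of polynomial size.

\subsection{Related Work}

Deflation is stable for nearly orthogonally decomposable tensors \citep{Mu}. In general it can increase the rank \citep{Stegeman}. Decompositions whose terms are orthogonal in two modes, on which our construction is based, were studied by \citet{Vann} and \citet{Ribot}.

Deflation is the pure greedy algorithm for the dictionary of rank-one tensors. \citet{LLM} and \citet{Figueroa} obtained rates for it from the general theory of \citet{DT}. For the pure algorithm these rates are $m^{-1/6}$, however smooth the target is. Slow convergence is known for specially constructed dictionaries \citep{LT,KS}, but those examples do not apply to the rank-one dictionary. \citet{BT} attained nearly optimal $L^2$ rates for mixed smoothness by treating frequency blocks separately. We know of no earlier result showing that deflation is suboptimal on this class.

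Our starting point is an observation of \citet{Derksen}: the matrix multiplication tensor has far more orthogonal singular components than its rank. Covering graph tensors by triangles is a standard way to exploit fast matrix multiplication \citep{CZ}. We also use small-bias sets \citep{NN} and the heavy--light argument of \citet{FKS}. Our recursive use of random tables resembles the hashing construction of \citet{CPT}. The mode-wise Pythagorean identity behind Proposition~\ref{prop:upper} is familiar in three-way analysis \citep{tenBerge}.

\section{Functional Tensors with Mixed Smoothness}

\subsection{Notation and Preliminaries}

All spaces are real. We write $a^1\circ\cdots\circ a^d=\Out_j a^j$ for an outer product and $\otimes$ for a Kronecker product. For tensors of the same order, $\otimes$ is taken mode by mode. Coordinate vectors are denoted by $e_y$. The Hilbert norm is $\|\cdot\|$, and the spectral norm is
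\[
\|X\|_\sigma=\max\{\ip Xx: x\text{ has rank one},\ \|x\|=1\}.
\]
The exponent of matrix multiplication is $\omega<2.376$ \citep{CW}.

\subsection{The Model}

Let $(\phi_i)_{i\ge1}$ be an orthonormal basis of $L^2([0,1])$, and expand $f\in L^2([0,1]^d)$ as $f=\sum_i f_i\,\phi_{i_1}\circ\cdots\circ\phi_{i_d}$. Define
\[
\cH^s_d=\{f:\|f\|_s<\infty\},\qquad \|f\|_s^2=\sum_{i\in\mathbb N^d}(i_1\cdots i_d)^{2s}f_i^2 .
\]
If a kernel has eigenpairs $(i^{-2s},\phi_i)$, then $\cH^s_d$ is the RKHS of its $d$-fold product. The trigonometric basis gives the periodic Sobolev space of mixed smoothness $s$.

Let $\cT(N)$ be the space of functions whose coefficients are supported on the hyperbolic cross $\{i_1\cdots i_d\le N\}$. Its dimension is at most $N(1+\log N)^{d-1}$, and projecting onto it has error at most $N^{-s}\|f\|_s$. This linear method therefore has exponent $s$.

\section{Sequential Deflation}

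We study Algorithm~\ref{alg}. It is the idealization of Algorithm~2 of \citet{HSZ} in which the constrained power iteration is replaced by an exact best rank-one approximation in $L^2$. Any run of it, with ties broken arbitrarily, is called a \emph{deflation} of $f$.

\begin{algorithm}[h]
\caption{Functional Tensor SVD by Deflation}\label{alg}
\begin{algorithmic}
\REQUIRE $f\in L^2([0,1]^d)$
\STATE Set $R_0=f$.
\FOR{$k=1,2,\ldots$}
\STATE Choose $v_k$ of rank at most one minimizing $\|R_{k-1}-v_k\|$, and set $R_k=R_{k-1}-v_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The minimizer exists and has norm $\|R_{k-1}\|_\sigma$. The new residual $R_k$ is orthogonal to every tensor obtained from $v_k$ by changing one factor. In particular,
\begin{equation}\label{eq:pyth}
\|R_{k-1}\|^2=\|R_k\|^2+\|v_k\|^2 .
\end{equation}
Deflation commutes with scalar multiplication and with isometries applied to the individual modes. Its exponent is
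\[
\gamma_d(s)=\sup\{\gamma:\|R_m\|=O(m^{-\gamma})\text{ for every deflation of every }f\in\cH^s_d\}.
\]

\section{Convergence Theory}

\subsection{A Guarantee at Every Order}

\begin{Proposition}\label{prop:upper}
For all $d\ge2$ and $s>0$, $\gamma_d(s)\ge 2s/(d-1)$.
\end{Proposition}

The proof uses only the multilinear rank of functions in $\cT(N)$, which is about $\sqrt N$. It ignores the fact that these functions have only about $N$ nonzero coefficients. The next results show that deflation can gain almost nothing from this fact.

\subsection{Lower Bounds for the Error}

For a sufficiently large absolute constant $C_*$, set
\[
\kappa_3=\frac{2+\omega}3,\qquad
\kappa_d=\min\Bigl\{\frac2{d-1}+\frac4{d-3},\ \frac{2+C_*d^{-1/4}}d\Bigr\}\quad(d\ge9).
\]

\begin{Theorem}\label{thm:finite}
Let $d=3$ or $d\ge9$, and let $\kappa>\kappa_d$. There is a constant $B=B(d,\kappa)$ with the following property. For infinitely many $m$, there is $f\in\cT(m^\kappa)$ with $\|f\|=1$ such that every deflation of $f$ satisfies $\|R_m\|\ge m^{-B}$.
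\end{Theorem}

\begin{Theorem}\label{thm:smooth}
With $d,\kappa,B$ as in Theorem~\ref{thm:finite}, for every $s>0$ there is $f$ with $\|f\|_s\le1$ such that every deflation of $f$ satisfies
\[
\|R_m\|\ge m^{-\kappa s-B-1}\quad\text{for infinitely many }m .
\]
\end{Theorem}

Since $B$ does not depend on $s$, $\kappa_3<1.46$, and $\kappa_d\le11/12$ for $d\ge9$, we obtain the following.

\begin{Corollary}[Exponent of Deflation]
There are an absolute constant $C$ and thresholds $s_0(d)$ such that, for $d\ge9$ and $s\ge s_0(d)$,
\[
\frac{2s}{d-1}\le\gamma_d(s)\le\bigl(2+Cd^{-1/4}\bigr)\frac sd
\qquad\text{and}\qquad\gamma_d(s)<s .
\]
For $d=3$ and $s\ge s_0(3)$, we have $s\le\gamma_3(s)\le1.46s$.
\end{Corollary}

\begin{Remark}[Scope]
The constant $B$ is large and we have not optimized it, so the results concern high smoothness. They are worst-case results for Algorithm~\ref{alg}. They do not conflict with the local guarantee of \citet{HSZ} for incoherent components.
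\end{Remark}

\begin{Remark}[Idea of the Construction]
Let $M=\sum_p\Out_j\alpha^j_p$ have $K$ terms. Attach to each term auxiliary \emph{address} vectors $a^j_p$ from small spaces, and call the $\alpha_p^j$ \emph{payloads}. Subtracting $\Out_j(a^j_p+\epsilon\alpha^j_p)$ leaves a multiple of $\Out_j\alpha^j_p$ in the residual. We build a tensor $X$, with at most one payload in each term, whose deflation performs such subtractions and leaves $M$. Although this takes at least $K$ steps, Strassen's algorithm shows that $X$ has far fewer than $K$ terms. The construction can then be applied to $X$ in place of $M$. A bounded number of rounds leads from a very hard $M$ to a very smooth tensor.
\end{Remark}

\section{Discussion}

Mixed smoothness guarantees that good low-rank approximations exist. Our results show that one cannot rely on finding them one component at a time, even with a perfect rank-one solver. An FTSVD for many functional modes that attains the optimal rate must depart from Algorithm~\ref{alg}.

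We have not proved suboptimality for $4\le d\le8$. At a fixed order, we have not determined whether $\gamma_d(s)/s$ tends to $2/(d-1)$. The behavior at moderate smoothness is also open, as is the effect of refitting earlier components.

\appendix
\newpage
\begin{center}{\bf\LARGE Supplement}\end{center}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:upper}}

Let $\|f\|_s\le1$, and let $f_N$ be its projection onto $\cT(N)$. On the hyperbolic cross, either $i_j\le\sqrt N$ or the product of the other indices is at most $\sqrt N$. So the column space $U_j$ of the mode-$j$ unfolding of $f_N$ has dimension at most $L=2\sqrt N(1+\log N)^{d-2}$. Let $Q_j$ project mode $j$ onto $U_j^\perp$. Then $\|Q_jf\|\le N^{-s}$.

Since $R_k\perp Q_jv_k$, we have $\|Q_jR_{k-1}\|^2=\|Q_jR_k\|^2+\|Q_jv_k\|^2$. Hence $\|Q_jR_k\|\le N^{-s}$ for all $k$. Projecting the first $d-1$ modes of $R_k$ onto the $U_j$ gives an orthogonal sum of at most $L^{d-1}$ rank-one tensors. Therefore $\|R_k\|_\sigma^2\ge(\|R_k\|^2-dN^{-2s})/L^{d-1}$, and \eqref{eq:pyth} gives
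\[
\|R_m\|^2\le dN^{-2s}+\exp(-m/L^{d-1}).
\]
Take $N=m^{2/(d-1)-\delta}$ with $\delta>0$ arbitrarily small. \qed

\subsection{Proof of Theorem \ref{thm:finite}}

\paragraph{Conventions.} The order $d$ is fixed, and $n\to\infty$ along a sequence. We write $\poly$ for $n^{O(1)}$. All $o(1)$ terms are uniform in indices and test vectors. Each mode is a copy of $\ell^2$. Our constructions are finite-dimensional, so new subspaces orthogonal to all earlier ones are always available.

A \emph{binary group} is $\mathbb Z_2^h$ with $h=O(\log n)$, and $\bin(z)$ is the integer with binary digits $z$. A function is \emph{bitwise} if it is a product of $[-1,1]$-valued functions of single bits. Characters and $(1-\eta)^{\bin(z)}$, $0<\eta<1$, are examples. Put
\[
D=\lceil e^{\sqrt{\log n}}\rceil=n^{o(1)},\qquad \mu=D^{-0.45},\qquad\tau=D^{-0.2}.
\]
Each binary group has a \emph{fingerprint} $\theta(z)\in\bbR^D$ whose coordinates are $D^{-1/2}$ times characters, with $|\ip{\theta(z)}{\theta(z')}|\le\mu$ for $z\ne z'$. Indeed, $D$ random characters work by Hoeffding's inequality and a union bound.

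\paragraph{Codes.} A \emph{code} on $r$ modes is a subset $\cC$ of a binary group with label maps $\pi_1,\dots,\pi_r$. Its \emph{distance} is the least number of labels in which two elements differ. It is \emph{flat} if
\[
\sum_{p\in\cC}\prod_j f_j(\pi_jp)\le\prod_j\|f_j\|_2\qquad\text{for all }f_j\ge0 .
\]
Given a simple graph on the modes and a binary group $\bbF$, the \emph{graph code} assigns a value $y_e\in\bbF$ to each edge and has labels $(y_e)_{e\ni j}$. It is flat, by Cauchy--Schwarz applied one edge at a time \citep{Finner}. Subsets and Cartesian products of flat codes are flat. By Cauchy--Schwarz, so are unions of flat codes with disjoint label sets. The subcode $\{\sum_ey_e=z\}$ has distance at least three, because two edges touch at least three vertices.

\paragraph{Designs.} A \emph{design} is an ordered family of $\poly$ tensors $u_i=\Out_ja_i^j$, with unit factors in coordinate spaces of dimension $\poly$, together with labels $\pi_j(i)$, such that:
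\begin{itemize}
\item[(D1)] If $\pi_j(i)\ne\pi_j(i')$, then $a_i^j$ and $a^j_{i'}$ have disjoint supports. For $i\ne i'$, the labels differ in at least two modes, and $|\ip{a_i^j}{a_{i'}^j}|\le\mu$ in at least three modes.
\item[(D2)] For every $i$ and every unit rank-one $x$,
\[
|\ip{u_i}x|+\Bigl|\sum_{i'>i}\ip{u_{i'}}x\Bigr|\le\max_{i'}|\ip{u_{i'}}x|^{1/3}+o(1),
\]
where the maximum is over the whole family.
\end{itemize}
The outer product of two designs on disjoint sets of modes, ordered lexicographically, is a design. To check (D2), bound the sums over the less significant index first.

A \emph{weighted design} is a tensor $V=\sum_i\lambda_iu_i$ whose weights decrease with gaps at least $1/\poly$ and satisfy $\sum_i|\lambda_i-1|=o(1)$. It has $\|V\|_\sigma\le1+o(1)$. On an empty set of modes we take $V=1$.

\paragraph{Hiding.} Tensors of a given form \emph{hide} $M$ if the following holds. For every constant $C$ there are a tensor $X$ of that form, with $\|X\|\le\poly$, and a constant $C'$ such that, for large $n$, every deflation of every tensor within $n^{-C'}$ of $X$ has a residual within $n^{-C}$ of $M$. This relation can be composed a bounded number of times, by using each $C'$ as the next $C$.

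\paragraph{Kronecker classes.} Let $\cK_r(\rho,F)$ consist of the order-$r$ tensors that are sums of $n^{o(1)}$ \emph{pieces}. A piece is obtained from a Kronecker product $S_1\otimes\cdots\otimes S_F$ by applying a linear map $A_j$ of norm $\poly$ to each mode. Each $S_t$ must have all dimensions at most $n^{1/F+o(1)}$ and be a sum of at most $n^{\rho/F+o(1)}$ rank-one terms of norm $\poly$. A piece is \emph{$\beta$-thin} if, outside one exceptional mode, all dimensions of all $S_t$ are at most $n^{\beta/F+o(1)}$.

The following three lemmas are proved in Section~\ref{sec:lemmas}.

\begin{Lemma}[Hiding]\label{lem:hide}
Let $\cC$ be a flat code of distance at least three on $r\ge3$ modes. Let $M=\sum_{p\in\cC}\Out_j\alpha_p^j$ with unit vectors $\alpha_p^j$, and let $V$ be a weighted design on the other $d-r$ modes. Then $M\circ V$ is hidden by tensors $X\circ V$ of the following form. The tensor $X$ is a linear combination, with coefficients of size at most $\poly$, of $n^{o(1)}$ tensors
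\begin{equation}\label{eq:blocks}
\sum_{p\in\cC}w(p)\Out_{k}J_ke_{\pi_kp}
\qquad\text{or}\qquad
\sum_{p\in\cC}w(p)\,\alpha_p^j\circ\Out_{k\ne j}J_ke_{\pi_kp}.
\end{equation}
Here $w$ is bitwise, the $J_k$ are isometries, and $\alpha_p^j$ occupies mode $j$.
\end{Lemma}

\begin{Lemma}[Compression]\label{lem:compress}
Let $r\ge9$, $\frac{r-1}{r-3}<\bar\rho\le2$ and $F\ge1$. There is a constant multiple $F'$ of $F$ with the following property. If $M\in\cK_r(\frac{r-1}2,F')$ and $V$ is a weighted design on the other modes, then $M\circ V$ is hidden by tensors $X\circ V$ with $X\in\cK_r(\bar\rho,F)$ having $\frac{2\bar\rho}{r-1}$-thin pieces.
\end{Lemma}

\begin{Lemma}[Packing]\label{lem:pack}
Let $(\Out_ja_i^j)_i$ be a design on $g\ge3$ modes, let $\bbF$ be a binary group, and let $y$ range over $\{y\in\bbF^g:\sum_jy_j=0\}$. There are diagonal sign matrices $\Sigma^j_y$ such that the tensors
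\[
\Out_j\bigl(\Sigma_y^ja_i^j\otimes e_{y_j}\otimes\theta(y)\bigr),
\]
with labels $(\pi_j(i),y_j)$ and ordered first by $\bin(y)$ and then by $i$, form a design.
\end{Lemma}

We also need a normal form for $M\in\cK_r(\rho,F)$. Add zero terms so that every $S_t$ has the same prescribed number $k$ of terms. Rescale their factors to norm at most one, and append a coordinate to make them unit vectors. The scalings and the deletion of these coordinates are absorbed into the $A_j$. Let $1\le A\le\poly$ bound all $\|A_j\|$. Then $A_j/A$ is the average of the two isometries
\[
\bigl(A_j/A,\ \pm(I-A_j^\top A_j/A^2)^{1/2}\bigr),
\]
whose second components take values in a new subspace. Hence
\begin{equation}\label{eq:normal}
(2/A)^rM=\sum_b\sum_{p\in[k]^F}\Out_jU_{b,j}\bigl(\alpha^j_{b,1,p_1}\otimes\cdots\otimes\alpha^j_{b,F,p_F}\bigr),
\end{equation}
with $n^{o(1)}$ values of $b$, isometries $U_{b,j}$ and unit vectors $\alpha$. The dimension bounds, including thinness, are preserved.

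\begin{proof}[Proof of Theorem \ref{thm:finite}]
\emph{Step 1: a reduction.} Suppose that $\|M\|_\sigma\le2$ and $\|M\|^2\ge n^\xi$. Suppose that $\|X\|\le\poly$ and that every deflation of $X$ has a residual $R$ with $\|R-M\|\le1$. Suppose finally that $X$ has \emph{volume exponent} $v$. This means that $X$ is a sum of $n^{o(1)}$ tensors, each lying in a tensor product of subspaces whose dimensions have product at most $n^{v+o(1)}$. We show that the conclusion of the theorem then holds for every $\kappa>v/\xi$.

By \eqref{eq:pyth}, the $m$ terms subtracted after $R$ have norms summing to at most $\sqrt m\|R\|$. The resulting residual $R'$ thus satisfies $\ip R{R'}\ge\|R\|^2-\sqrt m\|R\|\|R\|_\sigma$. For $m=\lfloor n^\xi/16\rfloor$ and large $n$,
\[
\|R_m\|\ge\|R'\|\ge n^{\xi/2}-1-3\sqrt m\ge1 .
\]
In each mode, list the $n^{o(1)}$ subspaces by increasing dimension and apply Gram--Schmidt. A subspace of dimension $L$ then lies in the span of the first $n^{o(1)}L$ basis vectors. After identifying these bases with $(\phi_i)$, we have $X\in\cT(n^{v+o(1)})$. Take $f=X/\|X\|$.

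\emph{Step 2: the first bound for $d\ge9$.} Let $|\bbF|=\ell$ and $n=\ell^d$. Let $M=\sum_y\Out_je_{\pi_jy}$, summed over the code of the complete graph. Flatness gives $\|M\|_\sigma\le1$, and $\|M\|^2=n^{(d-1)/2}$. If $F'$ divides $\log_2\ell$, splitting $\bbF$ into $F'$ equal blocks of bits shows that $M\in\cK_d(\frac{d-1}2,F')$. Lemma~\ref{lem:compress} gives an $X$ with volume exponent $1+2\bar\rho$. As $\bar\rho\downarrow\frac{d-1}{d-3}$, the ratio $v/\xi$ tends to $\frac2{d-1}+\frac4{d-3}$.

\emph{Step 3: a harder target for large $d$.} By Step 2 and the choice of $C_*$, we may assume $d\ge256$. Put $g=\lfloor d^{1/4}\rfloor$, $|\bbF|=\ell$ and $n=\ell^{g^2+g+1}$. Write $d=r_0+Gg$ with $2g^3\le r_0<2g^3+g$.

Apply Lemma~\ref{lem:pack} $g^2$ times, starting from the one-element design in one-dimensional spaces. The result is a design on $g$ modes, indexed by $p=(y^{g^2},\dots,y^1)$ and ordered by $\bin(p)$. It has $\ell^{(g-1)g^2}\ge\ell n^{g-2}$ elements.

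Take the outer product of $G$ copies, with weights $(1-\eta)^{\bin(p_1,\dots,p_G)}$ for a sufficiently small inverse power $\eta$ of $n$. This tensor factors as $W_1\circ\cdots\circ W_G$. Each $W_q$ has bitwise weights, and each $V_q=W_{q+1}\circ\cdots\circ W_G$ is a weighted design. Let $Y_0$ be a unit rank-one tensor of order $r_0$, and put $M=Y_0\circ V_0$. Then $M$ meets the conditions of Step 1 with
\[
\xi=(g-2)G=d\bigl(1-O(d^{-1/4})\bigr).
\]

We absorb the $W_q$ one at a time, using the following claim.

\emph{Claim.} Let $r\ge r_0$ and let $F$ divide $\log_2\ell$. If $Y\in\cK_r(2,F)$ has $(g^2+g+1)^{-1}$-thin pieces, then $Y\circ W_q\in\cK_{r+g}(g+2,F)$.

To prove it, fix all fingerprint coordinates in the modes of $W_q$. This splits $W_q$ into $n^{o(1)}$ slices of the form
\[
\sum_pw(p)\prod_{t\le g^2,\ j\le g}\psi_{t,j}(y^t,y_j^1,\dots,y_j^{t-1})\ \Out_je_{(y^1_j,\dots,y_j^{g^2})},
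\]
with $w$ bitwise and $|\psi_{t,j}|\le1$. Replace each of the $g^3$ scalars $\psi_{t,j}(z)$ by the vector $e_z$, and place these vectors in distinct non-exceptional modes of a given piece of $Y$. The tensor so obtained is a Kronecker product over $F$ equal blocks of bits of $\bbF$. It has at most $n^g$ terms, and its dimensions are at most $\ell^{g^2+g}$. The non-exceptional modes of the piece have dimension at most $\ell n^{o(1)}$ before the $A_j$ are applied. The Kronecker product of the two tensors, taken block by block, therefore obeys the bounds defining $\cK_{r+g}(g+2,F)$. Applying the $A_j$ and the functionals $e_z\mapsto\psi_{t,j}(z)$ recovers the outer product of the piece and the slice. This proves the claim.

Put $r_q=r_0+qg$ and $\bar\rho_q=\frac{r_q-1}{r_q-3}+\frac1{r_q}\le2$. Since $g\ge4$, we have
\[
g+2\le\frac{r_q-1}2,\qquad \frac{2\bar\rho_q}{r_q-1}\le\frac1{g^2+g+1}.
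\]
Choose $F_G=1$, and let $F_{q-1}$ be the constant $F'$ that Lemma~\ref{lem:compress} assigns to $(r_q,\bar\rho_q,F_q)$. Let $F_0$ divide $\log_2\ell$. By the claim and Lemma~\ref{lem:compress}, each $Y_{q-1}\circ V_{q-1}=(Y_{q-1}\circ W_q)\circ V_q$ is hidden by tensors $Y_q\circ V_q$, where $Y_q\in\cK_{r_q}(\bar\rho_q,F_q)$ again satisfies the hypothesis of the claim. Thus $M$ is hidden by tensors $Y_G\in\cK_d(\bar\rho,1)$ with $\beta$-thin pieces, where $\bar\rho=1+O(1/d)$ and $\beta=O(1/d)$.

\emph{Step 4: a last reduction of the volume.} Write $Y_G$ in the form \eqref{eq:normal} with $k=|\bbF'|^{d-2}=n^{\bar\rho+o(1)}$, where $\bbF'$ is a binary group. For each $b$, index the terms by the zero-sum code over $\bbF'$ of the star centered at the exceptional mode. Add $b$ to all labels and apply Lemma~\ref{lem:hide}.

For fixed $b$, a tensor in \eqref{eq:blocks} has dimension at most $n^{\bar\rho+o(1)}$ at the center. At most one leaf carries a payload, of dimension at most $n^{\beta+o(1)}$. The other leaves have dimension $|\bbF'|$. So $M$ is hidden by tensors with volume exponent
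\[
v=\bar\rho+\beta+\bar\rho\,\frac{d-1}{d-2}=2+O(1/d).
\]
Step 1 now gives the second bound in $\kappa_d$. The case $d=3$ is proved in Section~\ref{sec:add}.
\end{proof}

\subsection{Proofs of Lemmas in Theorem \ref{thm:finite}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Take $\Lambda$ and $\cG$ from Lemma~\ref{lem:group}. Let $\theta$ be a fingerprint for the pairs $(p,H)$, and choose $\chi_1,\dots,\chi_r$ by Lemma~\ref{lem:group} for the characters $\sqrt D\,\theta_c(0,\cdot)$, $c\le D$. In each mode, use two new subspaces, orthogonal to each other and to all payloads $\alpha^j_p$, to define
\begin{align*}
a^j_{p,H}&=e_{\pi_jp}\otimes e_{H_j}\otimes e_{H+H^\top}\otimes\theta(p,H),\\
b^j_{p,H}&=e_{\pi_jp}\otimes\bigl(e_{H_j}-|\Lambda|^{-1}\mathbf 1\bigr)+|\Lambda|^{-1/2}\alpha^j_p,\\
t_{p,H}&=\Out_j\bigl(a^j_{p,H}+\epsilon\chi_j(H)\,b^j_{p,H}\bigr).
\end{align*}
Here $\mathbf 1\in\bbR^\Lambda$ is the all-ones vector, and $\epsilon$ is an inverse power of $n$ to be chosen last. For fixed $p$, the vectors $b^j_{p,H}$ depend only on $H_j\in\Lambda$. As $H_j$ varies, they are orthonormal and sum to $|\Lambda|^{1/2}\alpha_p^j$. In particular, $t_{p,H}$ and $t_{p,H'}$ have orthogonal factors in at least two modes if $H\ne H'$.

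\emph{Cancellation.} Contract $\sum_Ht_{p,H}$ with $\alpha^j_p$ and $\alpha^k_p$ in two modes $j\ne k$. Expand according to the set $J\supseteq\{j,k\}$ of modes that contribute a vector $b$. On a coset of $\cG_{jk}$, the matrix $H+H^\top$ and all rows other than $j,k$ are constant. If $J$ is a proper subset, every coordinate of the term is a multiple of a nontrivial character on that coset, so it sums to zero. If $J$ contains all modes, the product of the characters is one. The rows other than $j,k$ range freely over $\Lambda$, each tuple occurring $|\Lambda|$ times. The contraction is therefore $c\Out_{l\ne j,k}\alpha_p^l$, where $c=\epsilon^r|\Lambda|^{r/2-1}$. Since this holds for all $j\neq k$,
\begin{equation}\label{eq:cancel}
\sum_Ht_{p,H}=X_p+c\Out_j\alpha_p^j,
\end{equation}
where $X_p$ collects the components with a payload in at most one mode.

Put $\lambda_p=(1-\eta)^{\bin(p)}$, with $\eta$ an inverse power of $n$, and let $X=-c^{-1}\sum_p\lambda_pX_p$. Expand everything except $e_{\pi_jp}$ and $\alpha_p^j$ in coordinates. This gives $n^{o(1)}$ summands, and their coefficients depend on $p$ through $\lambda_p$ times a character. So $X$ has the required form.

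\emph{The order of the steps.} Write $V=\sum_q\lambda'_qu'_q$. We apply Lemma~\ref{lem:track} with indices $i=(q,p,H)$, weights $\lambda_i=\lambda_q'\lambda_p$, and
\[
u_i=\Bigl(\Out_ja^j_{p,H}\Bigr)\circ u'_q,\qquad w_i=\lambda_i\,t_{p,H}\circ u'_q,\qquad Z=-c\sum_p\lambda_p\Bigl(\Out_j\alpha_p^j\Bigr)\circ V .
\]
By \eqref{eq:cancel}, $Z_I=-c\,X\circ V$. For small $\eta$, the weights are ordered first by $q$ and then by $p$, with ties only in $H$. A state therefore consists of some indices with a given $q$ and all indices with larger $q$. Lemma~\ref{lem:flat} applies to the flat code $\cC\times\cG$, and it bounds the sum over any set of pairs $(p,H)$. Combined with (D2) for $V$, it gives \eqref{eq:loc}. Condition (D1) is immediate.

\emph{Approximate stationarity.} Let $i=(q,p,H)$ have the largest weight in a state $S$. Contract $Z_{S\setminus\{i\}}$ with all but one of the unit factors of $w_i$. There are four kinds of terms.
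\begin{itemize}
\item Terms with $q'\ne q$ vanish by (D1).
\item Terms $t_{p,H'}$ with $H'\ne H$ vanish by orthogonality in two modes.
\item If $\lambda_{p'}<\lambda_p$, then all $t_{p',H'}$ are present, and with their part of $Z$ they form $X_{p'}$. Each component of $X_{p'}$ has at most one payload. Since $\cC$ has distance at least three, some contracted mode without a payload has $\pi_kp'\ne\pi_kp$. These terms also vanish.
\item The remaining terms of $Z$ contribute at most $\Delta=2|\cC|c\epsilon$ in norm, because each factor of $t_{p,H}$ has a payload component of norm at most $\epsilon$.
\end{itemize}
The constant $C_0$ in Lemma~\ref{lem:track} does not depend on $\epsilon$, so its hypotheses hold for small $\epsilon$. Divide its conclusion by $-c$. Every deflation starting within $\epsilon$ of $X\circ V$ has a residual within $\epsilon\,\poly$ of $\sum_p\lambda_p(\Out_j\alpha^j_p)\circ V$. Choosing first $\eta$ and then $\epsilon$ makes this residual $n^{-C}$-close to $M\circ V$.
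\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compress}]
Let $E=\binom r2$. We first describe one round, for $M\in\cK_r(\rho,EF)$ with $\rho\le(r-1)/2$. Write $M$ in the form \eqref{eq:normal}, with the terms of each factor indexed by a binary group $\bbF$ of order $k=n^{\rho/(EF)+o(1)}$. The factors have dimensions at most $L=n^{1/(EF)+o(1)}$.

Divide the factors into $F$ batches, and assign the $E$ factors of each batch to the edges of the complete graph. The label of mode $j$ consists of $b$ and, for each batch, the values $(y_e)_{e\ni j}$ together with $\sum_ey_e$. This code is flat and has distance at least three. Apply Lemma~\ref{lem:hide}.

For fixed $b$, each tensor in \eqref{eq:blocks} is an isometric image of a Kronecker product over the batches. We count the terms in one batch. Use the identity
\[
\mathbf 1\Bigl\{\sum_ey_e=z\Bigr\}=\frac1k\sum_\psi\psi(z)\prod_e\psi(y_e),
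\]
where $\psi$ ranges over the characters of $\bbF$. Fixing $(z,\psi)$ splits the batch into $k^2$ tensors, each of which is a product over the edges.

In a tensor of the first type in \eqref{eq:blocks}, every edge contributes a diagonal $k\times k$ matrix. Three edges forming a triangle give a diagonally rescaled $k\times k$ matrix multiplication tensor. By \citet{Strassen}, this is a sum of $k^{\log_27}$ terms of norm $\poly$. The lines of the affine plane of order three give $12$ edge-disjoint triangles on nine vertices. Since $12(3-\log_27)>2.3$, the batch has at most $k^{E-0.3}$ terms.

In a tensor of the second type, an edge containing $j$ contributes a matrix with at most $L$ rows, and hence at most $L$ terms. Every other edge contributes $k$ terms. The batch has at most $k^{E-r+3}L^{r-1}$ terms.

Mode $j$ of a batch of the second type has dimension at most $L^E$. All other dimensions are at most $k^r=n^{2\rho/((r-1)F)+o(1)}$. Thus $X\in\cK_r(\rho',F)$ with $\frac{2\rho}{r-1}$-thin pieces, where
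\[
\rho'=\rho-E^{-1}\min\{0.3\rho,\ (r-3)\rho-(r-1)\}.
\]
For $\rho\ge\bar\rho$, the decrease is at least a positive constant. A bounded number of rounds therefore reaches the class with parameter $\bar\rho$. One further round gives the stated thinness. Each round divides the number of factors by $E$, which determines $F'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pack}]
Condition (D1) holds for any signs. Choose all signs independently and uniformly. It suffices to check (D2) for vectors $x^j$ of norm at most one with coordinates in $n^{-C}\mathbb Z$, for a large constant $C$.

Let $u_i$ be the elements of the given design. At index $(y^*,i)$, the left side of (D2) for the new family is the maximum over the choice of sign of
\[
\Bigl|\sum_{y\ge y^*}\Bigl\langle S_y,\Out_j\Sigma_y^jx^j_y\Bigr\rangle\Bigr|,\qquad
S_{y^*}=\pm u_i+\sum_{i'>i}u_{i'},\quad S_y=\sum_{i'}u_{i'}\ \ (y>y^*).
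\]
Here $x^j_y=h^j_y+z_y^j$ is as in Lemma~\ref{lem:split}, and $\|S_y\|_\sigma\le2$. Expand into heavy and light parts. The mixed terms total $o(1)$ by Lemma~\ref{lem:split}(iii).

Put $H_y=\prod_j\|h^j_y\|$. By (D2) for the given design, the all-heavy term at $y$ is at most
\[
H_y^{2/3}\max_{i'}\Bigl|\Bigl\langle u_{i'},\Out_j\Sigma_y^jh^j_y\Bigr\rangle\Bigr|^{1/3}+o(1)H_y .
\]
Replace $h^j_y$ by $x^j_y$ inside the maximum, at a cost of $o(1)$. Then Lemma~\ref{lem:split}(ii) bounds the sum over $y$ by the right side of (D2).

The all-light term at $y^*$ is at most $2\tau^g$. For the remaining all-light terms, divide the nonzero blocks of each $x^j$ into $O(\log n)$ classes. Class $b\ge0$ contains the blocks with squared norm in $(2^{-b-1},2^{-b}]$, so it has at most $2^{b+1}$ members. Fix one class in each mode, and suppose that the largest class index is $b$, attained in mode $j$. There are at most $\exp(O(2^bD\log n))$ choices for $y^*$ and the vectors restricted to these classes. These choices determine the restricted light parts.

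For one such choice, condition on the signs outside mode $j$. The sum is then a Rademacher sum in the entries of the $\Sigma^j_y$, with variance at most
\[
\tau^22^{-b}\sum_y4\prod_{k\ne j}\tau^2f_k(y_k)^2\le4\tau^{2g}2^{-b}.
\]
By Hoeffding's inequality and a union bound, with positive probability all these sums are $O(\tau^g\sqrt{D\log n})$. Summing over the classes gives $O(D^{-0.1}\log^{g+1}n)=o(1)$.
\end{proof}

\subsection{Additional Proofs}\label{sec:add}

\begin{proof}[Proof of Theorem \ref{thm:finite} for $d=3$]
Fix $\omega'\in(\omega,3)$ and let $n=k^2$. Let $M$ be the $k\times k$ matrix multiplication tensor, so that $\|M\|^2=n^{3/2}$ and $\|M\|_\sigma=1$. Taking Kronecker powers of one fixed algorithm, we write $M=\sum_y\alpha^1_y\circ\alpha_y^2\circ\alpha_y^3$ with at most $k^{\omega'}$ nonzero terms and factors of norm $\poly$. Index the terms by the zero-sum triples over a binary group $\bbF$ with $|\bbF|=O(k^{\omega'/2})$.

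Take $\cG$ from Lemma~\ref{lem:group} with $r=3$. By Lemma~\ref{lem:flat}, the vectors $e_{H_j}\otimes e_{H+H^\top}\otimes\theta(H)$ form a design. Lemma~\ref{lem:pack} turns it into a design $u_i=\Out_ja_i^j$ indexed by $i=(y,H)$, in dimension $|\bbF|n^{o(1)}$. Place it orthogonally to the payloads, and give it weights $\lambda_i$ as in a weighted design. Lemma~\ref{lem:group} supplies characters such that, whenever $\{j,j',j''\}=\{1,2,3\}$,
\begin{equation}\label{eq:three}
\sum_H\chi_{j'}(H)\chi_{j''}(H)\,a^{j}_{y,H}=0 .
\end{equation}
Put $\beta_i^j=\lambda_i^{-1/2}\chi_j(H)\alpha_y^j$.

Let $N_j(i)$ be the set of $i'\ne i$ that share a label with $i$ in a mode other than $j$. Any two labels determine the index. Hence each mode-$j$ label occurs at most twice in $N_j(i)$, and the label of $i$ does not occur. The Gram matrix of $(a^j_{i'})_{i'\in N_j(i)}$ is therefore at least $(1-\mu)I$. So there are vectors $c_i^j$ in the address space, of norm $\poly$, with
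\[
\ip{c_i^j}{a^j_{i'}}=-\tfrac12\ip{\beta_i^j}{\beta^j_{i'}}\qquad(i'\in N_j(i)).
\]
Define
\[
w_i=\lambda_i\Out_j\bigl(a_i^j+\epsilon\beta_i^j+\epsilon^2c_i^j\bigr),\qquad Z=-\epsilon^3\sum_i\lambda_i\Out_j\beta_i^j .
\]
If $i\ne i'$ share a label, the inner products of their factors in the other two modes are at most $\epsilon^4\poly$. If they share no label, all three inner products are at most $\epsilon^2\poly$. Contracting $Z$ with two unit factors of $w_i$ gives at most $\epsilon^5\poly$. So Lemma~\ref{lem:track} applies with $\Delta=\epsilon^4\poly$.

Let $X$ collect the components of $\sum_iw_i$ with at most one payload. The component with three payloads is $-Z$. By \eqref{eq:three}, those with two payloads have norm at most $\epsilon^4\poly$. Thus $\|X-Z_I\|\le\Delta$, after enlarging $\Delta$ if necessary.

For small $\epsilon$ and weights close enough to one, every deflation of $-X/(\epsilon^3|\cG|)$ has a residual within distance one of $M$. The volume of $X$ is $n|\bbF|^2n^{o(1)}$, so $v=1+\omega'/2$. Step 1 applies with $\xi=3/2$, and $v/\xi=(2+\omega')/3$.
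\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Suppose that $R=R'+R''\ne0$, where the two summands occupy orthogonal subspaces in every mode. If the components of the unit factors of $x$ in these subspaces have norms $c_j$ and $s_j$, then
\[
\ip Rx\le\max\{\|R'\|_\sigma,\|R''\|_\sigma\}\Bigl(\prod_jc_j+\prod_js_j\Bigr).
\]
For $d\ge3$, the last factor is at most $\max(c_3,s_3)$, and it equals one only if one of the products equals one. So each step of a deflation is a deflation step for one summand.

Take pairs $(m_t,f^{(t)})$ from Theorem~\ref{thm:finite}. Shift all basis indices of $f^{(t)}$ by $J_t=\sum_{t'<t}\lceil m_{t'}^\kappa\rceil$. Let $m_t$ grow fast enough that $2^t(1+J_t)^{ds}\le m_t$. With these shifted tensors, $f=\sum_{t\ge1}m_t^{-\kappa s-1}f^{(t)}$ has $\|f\|_s\le1$. After $m_t$ steps, the $t$th summand has undergone at most $m_t$ deflation steps. Its residual therefore has norm at least $m_t^{-\kappa s-1-B}$.
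\end{proof}

\section{Technical Lemmas}

\begin{Lemma}[Heavy and Light Parts]\label{lem:split}
Let $\cC$ be a code of distance at least two on $g\ge3$ modes. Let each $x^j$ have norm at most one and consist of blocks $x^j(i,l)\in\bbR^D$, where $i$ is an auxiliary index and $l$ is a label. For $y\in\cC$, define
\[
x_y^j(i)=\ip{x^j(i,\pi_jy)}{\theta(y)},\qquad f_j(l)^2=\sum_i\|x^j(i,l)\|^2 .
\]
Write $x^j_y=h^j_y+z^j_y$, where $h^j_y$ keeps the coordinates with $|x^j_y(i)|>\tau\|x^j(i,\pi_jy)\|$. Then:
\begin{itemize}
\item[(i)] $\|z^j_y\|\le\tau f_j(\pi_jy)$;
\item[(ii)] $\sum_y\|h^j_y\|^2\le1+o(1)$ and $\sum_y\prod_j\|h^j_y\|^{2/3}\le1+o(1)$;
\item[(iii)] $\sum_y\prod_{j\in J}\|h^j_y\|\prod_{j\notin J}\|z^j_y\|=O(\tau)$ for every nonempty proper set $J$ of modes.
\end{itemize}
\end{Lemma}
\begin{proof}
Part (i) holds by definition. For a unit vector $x\in\bbR^D$, let $A$ be the set of $y$ with $|\ip x{\theta(y)}|>\tau$. Bounding the Gram matrix gives
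\[
|A|\tau^2\le\sum_{y\in A}\ip x{\theta(y)}^2\le1+|A|\mu .
\]
Since $\mu=o(\tau^2)$, the sum is at most $1+o(1)$. Adding over blocks gives the first bound in (ii). H\"older's inequality in three modes gives the second.

For (iii) with $|J|\ge2$, apply Cauchy--Schwarz to two heavy factors. For $|J|=1$, apply it to the heavy factor and the product of the light ones. Here $\sum_y\prod_{j\notin J}f_j(\pi_jy)^2\le1$, because $g-1$ labels determine $y$.
\end{proof}

\begin{Lemma}\label{lem:flat}
Let $\cC$ be a flat code of distance at least two on at least three modes. Then $u_y=\Out_j(e_{\pi_jy}\otimes\theta(y))$ is a design in any order, and
\[
\sum_y|\ip{u_y}x|\le\max_y|\ip{u_y}x|^{1/3}+o(1)
\]
for all unit rank-one $x$.
\end{Lemma}
\begin{proof}
Apply Lemma~\ref{lem:split} without an auxiliary index. The all-light terms total $O(\tau)$ by (i) and flatness. The mixed terms total $O(\tau)$ by (iii). The all-heavy terms total at most $(1+o(1))\max_y|\ip{u_y}x|^{1/3}$ by (ii). This implies (D2), and (D1) is immediate.
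\end{proof}

\begin{Lemma}[Cancellation Group]\label{lem:group}
Let $r\ge3$, and let $\mathbb G$ be the smallest binary group of order greater than $r^22^rD^r$. Let $\Lambda\subset\mathbb G^r$ consist of the zero-sum vectors. Let $\cG$ be the group of $r\times r$ matrices $H$ whose rows $H_j$ lie in $\Lambda$ and sum to zero. Let $\cG_{jk}$ consist of the matrices with a common entry in the four positions $\{j,k\}^2$ and zeros elsewhere.

Then $|\cG|=n^{o(1)}$, and the labels $(H_j,H+H^\top)$ make $\cG$ a flat code of distance at least two. Moreover, given $D$ characters of $\cG$, there are characters $\chi_1,\dots,\chi_r$ with product one and the following property. For every nonempty proper $J\subset[r]$, the product of $\prod_{j\in J}\chi_j$ with any $r-|J|$ of the given characters, repetitions allowed, is nontrivial on every $\cG_{jk}$.
\end{Lemma}
\begin{proof}
Distinct matrices differ in at least two rows. For fixed $H+H^\top$, the entries above the diagonal determine $H$. Row $j$ then determines, and is determined by, those entries whose position involves $j$. So each such class is a graph code, and their union is flat.

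Choose the $\chi_j$ uniformly subject to having product one. For nonempty proper $J$, the restriction of $\prod_{j\in J}\chi_j$ to $\cG_{jk}\cong\mathbb G$ is a uniform character. The total failure probability is at most $r^22^rD^r/|\mathbb G|<1$.
\end{proof}

For a rank-one tensor $w\ne0$, let $\nu_1(Y,w)$ be the largest norm of a contraction of $Y$ with $d-1$ of the unit factors of $w$. Let $\nu_2(Y,w)$ be the largest operator norm of a contraction with $d-2$ of them.

\begin{Lemma}[Tracking]\label{lem:track}
Let the unit rank-one tensors $(u_i)_{i\in I}$ satisfy (D1), with $|I|\le\poly$. Let $\lambda_i=1+o(1)$, where any two weights are equal or at least $1/\poly$ apart. Call a nonempty $S\subset I$ a \emph{state} if no weight in $S$ exceeds a weight outside $S$, and put $T_S=\sum_{i\in S}\lambda_iu_i$. Assume that, for all states and all unit rank-one $x$,
\begin{equation}\label{eq:loc}
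|\ip{T_S}x|\le\max_{i\in I}|\ip{u_i}x|^{1/3}+o(1).
\end{equation}
Then there is a constant $C_0$ such that the following holds for large $n$. Let $Z$ be a tensor, let the $w_i$ have rank one, and put $Z_S=Z+\sum_{i\in S}w_i$. Suppose that $\|Z\|$, all $\|w_i-\lambda_iu_i\|$, and $\Delta$ are at most $n^{-C_0}$. Suppose also that $\nu_1(Z_{S\setminus\{i\}},w_i)\le\Delta$ whenever $i$ has the largest weight in a state $S$. Then every deflation with $\|R_0-Z_I\|\le\Delta$ satisfies
\[
\|R_{|I|}-Z\|=O(|I|^{1/2}\Delta).
\]
\end{Lemma}
\begin{proof}
We start with a local expansion. Let $v$ and $w$ have rank one, with $\|w\|=1+o(1)$ and $\delta=\|v-w\|=o(1)$. Write $v=\lambda\Out_j(a^j+b^j)$, where the $a^j$ are the unit factors of $w$ and $b^j\perp a^j$. The terms of this product are orthogonal, so $|\lambda-\|w\||\le\delta$ and $\lambda\|b^j\|\le\delta$. For every tensor $Y$, it follows that
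\begin{equation}\label{eq:expand}
|\ip Y{v-w}|\le C_d\bigl(\nu_1(Y,w)\delta+\nu_2(Y,w)\delta^2+\|Y\|_\sigma\delta^3\bigr).
\end{equation}

For $i$ in a state $S$, the tensor $T'=T_S-\lambda_iu_i$ satisfies
\begin{equation}\label{eq:nu}
\nu_1(T',u_i)=0,\qquad\nu_2(T',u_i)\le2\mu,\qquad\|T'\|_\sigma\le3 .
\end{equation}
For the middle bound, the terms that survive a contraction in $d-2$ modes share those labels. By (D1), they have orthonormal factors in both remaining modes, and their coefficients are at most $2\mu$.

We argue by induction on the steps. Suppose that the current residual $R$ satisfies $\|R-Z_S\|=O(|I|^{1/2}\Delta)$ for a state $S$. By the choice of $C_0$, we may assume that $\zeta=\|R-T_S\|$ is below any prescribed inverse power of $n$. Let $v$ be a best rank-one approximation of $R$.

\emph{Locating the step.} We have $\|v\|=1+o(1)$ and $\ip{T_S}{v}\ge1-o(1)$. By \eqref{eq:loc}, $v$ is within $o(1)$ of some $\pm u_i$. By \eqref{eq:expand}, $\ip{T_S}{\pm u_i}\ge1-o(1)$, so $i\in S$ and the sign is positive. Equations \eqref{eq:expand} and \eqref{eq:nu} now give
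\[
\|T_S-v\|^2\ge\|T_S\|^2-\lambda_i^2+\tfrac12\|v-\lambda_iu_i\|^2 .
\]
On the other hand, the optimality of $v$ for $R$ gives
\[
\|T_S-v\|^2\le\|T_S\|^2-\max_{i'\in S}\lambda_{i'}^2+O(\zeta).
\]
Hence $i$ has the largest weight in $S$.

\emph{Propagating the error.} Put $R'=R-v$, $Z'=Z_S-w_i$ and $\delta=\|v-w_i\|=o(1)$. Both $R'$ and $Z'$ are within $o(1)$ of $T'$. So \eqref{eq:nu} gives $\nu_2(R',v)=o(1)$ and $\nu_2(Z',w_i)=o(1)$. Also $\nu_1(R',v)=0$ and $\nu_1(Z',w_i)\le\Delta$. Applying \eqref{eq:expand} at both $v$ and $w_i$, we obtain
\begin{align*}
\|R'-Z'\|^2&=\|R-Z_S\|^2-\delta^2-2\ip{R'-Z'}{v-w_i}\\
&\le\|R-Z_S\|^2-\tfrac12\delta^2+2C_d\Delta\delta\ \le\ \|R-Z_S\|^2+2C_d^2\Delta^2 .
\end{align*}
The squared errors thus accumulate additively. This closes the induction and proves the lemma.
\end{proof}

\end{document}
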